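# Unbiased Shrinkage under Every Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** With randomized treatment and at least three Normal controls, shrinking the control coefficients lowers the variance of the estimated treatment effect and adds no bias. I show that such an improvement can hold for every loss function at once. An explicit average of the regressions with and without controls is unbiased and has a stochastically smaller error than least squares, in finite samples and with all parameters unknown. I then determine the cost of this guarantee. With $k$ controls, $n$ observations and $k/n\to0$, the two-step estimators of Spiess (2017) that offer it can remove only a share of order $\sqrt{k/n}\,\log(n/k)$ of the variance due to fitting the controls, and I find the exact constant. For a single treatment, the ceiling disappears once shrinkage is allowed to respond to covariate imbalance.

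## Introduction

A reported treatment effect has many readers, and they need not share a loss function. One cares about squared error, another about large overestimates, a third about landing within a fixed tolerance. Spiess (2017) shows that the first reader prefers an unbiased shrinkage estimator to least squares (OLS) when treatment is random. Is there a single estimator that all of them prefer?

Results for fixed designs suggest that there is not. There, OLS is the most concentrated median-unbiased estimator of a coefficient (see Lehmann and Romano, 2005, Section 3.5). Even for a Normal mean of high dimension with identity covariance, no estimator improves on least squares under all increasing functions of Euclidean error (Brown and Hwang, 1989). With random controls, I obtain three results. First, for $k\ge3$ an explicit unbiased estimator improves on OLS under every loss, symmetric or not, even for a scalar effect. Second, I find the sharp asymptotic limit on the variance reduction that such estimators can deliver within Spiess's two-step class. It implies that his James–Stein estimator is worse than OLS for some loss when $n/k$ is large. Third, I construct an estimator outside that class that improves under every loss and, at the shrinkage target, removes asymptotically all excess variance when $k$ and $n/k$ both grow.

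For squared error, gains from random regressors go back to Stein (1960), Baranchik (1973) and Brown (1990); see also Shaffer (1991) and Zhang and Zhou (2026). The criterion used here is a version of the universal domination of Hwang (1985). He showed that positive-part James–Stein estimators achieve it in multivariate $t$ location families. That is the closest earlier result, since it would apply to the control coefficients if their covariates' covariance matrix and the noise variance were known. Here neither is known. I also borrow the comparison of probabilities along rays from Hwang and Casella (1982), and the idea of limiting the amount of shrinkage from Efron and Morris (1972).

Section 1 states the model and the criterion. Section 2 constructs the dominating estimator. Section 3 derives the limit for two-step estimators, and Section 4 shows how to escape it.

## 1. Regression Model and Dominance Criterion

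Let
$$Y_i=\alpha+X_i'\beta+W_i'\gamma+U_i,\qquad i=1,\dots,n,$$
with $\beta\in\mathbb R^m$ and $\gamma\in\mathbb R^k$. I condition throughout on $X=x$, where $(\mathbf 1,x)$ has full rank. Treatment is exogenous: given $x$, the $W_i\sim\mathcal N(\alpha_W,\Sigma)$ and $U_i\sim\mathcal N(0,\sigma^2)$ are all independent. Every parameter is unknown, with $\Sigma$ positive definite and $\sigma>0$. Put
$$s=n-m-1,\qquad \nu=s-k,\qquad N=(s+\nu+1)/2,$$
and assume $\nu\ge1$.

I use the canonical form of Spiess (2017). Let $(\mathbf 1/\sqrt n,q_x,q_\perp)$ be orthonormal, with its first $m+1$ columns spanning those of $(\mathbf 1,x)$. Write $(Y_x,W_x)=q_x'(Y,W)$, $(\tilde Y,\tilde W)=q_\perp'(Y,W)$ and $\mu=q_x'x\beta$. Then
$$Y_x=\mu+W_x\gamma+U_x,\qquad \tilde Y=\tilde W\gamma+\tilde U .$$
The $m+s$ rows of $W_x$ and $\tilde W$ are iid $\mathcal N(0,\Sigma)$, and the noise is iid $\mathcal N(0,\sigma^2)$ and independent of them. Estimators of $\mu$ and $\beta$ correspond through $\hat\mu=q_x'x\hat\beta$.

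A *two-step estimator* is $\hat\mu=Y_x-W_x\hat\gamma$ for an arbitrary measurable $\hat\gamma=\hat\gamma(\tilde Y,\tilde W)$. It satisfies
$$\hat\mu-\mu\mid\tilde Y,\tilde W\ \sim\ \mathcal N\big(0,(\sigma^2+\|\hat\gamma-\gamma\|_\Sigma^2)I_m\big),\tag{1}$$
where $\|y\|_\Sigma^2=y'\Sigma y$. With $A=\tilde W'\tilde W$, the choice $b=A^{-1}\tilde W'\tilde Y$ gives $\hat\beta^{\rm OLS}$. The choice $\hat\gamma=0$ gives the regression without controls, $\hat\beta^{\rm short}$.

A *loss* is any measurable $L:\mathbb R^m\to[0,\infty]$ with $L(ty)\le L(y)$ for $0\le t\le1$. An estimator $\hat\beta$ *universally dominates* OLS if
$$\mathrm E\,L(\hat\beta-\beta)\le\mathrm E\,L(\hat\beta^{\rm OLS}-\beta)$$
for every loss and every parameter value. I note strict inequalities separately.

It suffices that $\hat\mu-\mu$ be spherically symmetric, with a norm stochastically no larger than $\|\hat\mu^{\rm OLS}-\mu\|$. The two errors can then be coupled to have the same direction and ordered lengths.

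Below, $\phi$ and $\bar\Phi$ are the standard Normal density and upper tail. Distinct chi variables in one formula are independent.

## 2. A Universally Dominating Two-Step Estimator

Let $S$ be the OLS sum of squared residuals and $R^2$ the partial $R^2$ of the controls, and put
$$\xi=\sqrt{b'Ab/S}=\sqrt{R^2/(1-R^2)}.$$
For a weight function $\lambda$, take $\hat\gamma^\lambda=(1-\lambda(\xi))b$, so that
$$\hat\beta^\lambda=(1-\lambda(\xi))\,\hat\beta^{\rm OLS}+\lambda(\xi)\,\hat\beta^{\rm short}.$$
These estimators are equivariant under rescaling of $Y$ and linear transformations of the controls. In analyzing them we may therefore set $\Sigma=I_k$ and $\sigma=1$.

### 2.1 Reduction to a ray

Write $\eta=b-\gamma$. Since $A$ is Wishart and $\eta\mid A\sim\mathcal N(0,A^{-1})$, the joint density of $(\eta,A)$ is proportional to
$$\det(A)^{(s-k)/2}\exp\{-\operatorname{tr}A(I+\eta\eta')/2\}.$$
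Hence $\eta$ has density proportional to $(1+\|\eta\|^2)^{-(s+1)/2}$. Given $b$, the matrix $A$ is Wishart with $s+1$ degrees of freedom and scale $(I+\eta\eta')^{-1}$. As $S\sim\chi^2_\nu$ is independent of $(b,A)$,
$$\xi^2\mid b\ \sim\ q\,\chi^2_{s+1}/\chi^2_\nu,\qquad q=\|b\|^2-\frac{(b'\eta)^2}{1+\|\eta\|^2}.$$
The density of $\xi$ given $b$ is thus a constant times $q^{\nu/2}\xi^s(q+\xi^2)^{-N}$.

Now write $b=\rho u$ with $\rho>0$ and $\|u\|=1$, and let $H=1+\|\gamma\|^2-(u'\gamma)^2\ge1$. Then $P:=1+\|\eta\|^2=H+(\rho-u'\gamma)^2$ and $q=H\rho^2/P$. Given $u$, the density of $(\rho,\xi)$ is proportional to
$$\rho^{k-1}P^{-(s+1)/2}q^{\nu/2}\xi^s(q+\xi^2)^{-N}\ \propto\ \rho^{s-1}\xi^s(H\rho^2+P\xi^2)^{-N}.$$
Substituting $\rho=\xi/v$, with Jacobian $\xi/v^2$, yields the following.

**Lemma 1 (Conditional law of the fit).** *Let $u=b/\|b\|$ and $v=\xi/\|b\|$. Given $u$, the density of $(\xi,v)$ on $(0,\infty)^2$ is proportional to*
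$$\xi^{k-1}v^\nu\{H(1+v^2)+(\xi-v\,u'\gamma)^2\}^{-N}.$$
*Moreover,*
$$\|\hat\gamma^\lambda-\gamma\|^2=H-1+v^{-2}\{(1-\lambda(\xi))\xi-v\,u'\gamma\}^2 .$$
*At $\gamma=0$, the pair $(\xi,v)$ is distributed as $(\chi_k,\chi_{\nu+1})/\chi_\nu$.*

Given $(u,v)$, shrinkage is therefore a deterministic map of one heavy-tailed variable.

### 2.2 A reflection inequality

Consider weights $\lambda:(0,\infty)\to(0,1]$ such that

- **(a)** $\lambda(\xi)$ is nonincreasing and $\xi^2\lambda(\xi)$ is nondecreasing;
- **(b)** $N\xi\lambda(\xi)\le(k-2)\log(1+1/\xi)$.

**Lemma 2 (Concentration on a ray).** *Let $k\ge3$, $K\ge1$ and $\xi_0\in\mathbb R$. Let $\xi$ have density proportional to $y^{k-1}f(y)$ on $(0,\infty)$, where $f(y)=\{K+(y-\xi_0)^2\}^{-N}$. Under (a) and (b), the map $T(y)=(1-\lambda(y))y$ satisfies*
$$\mathrm P(|T(\xi)-\xi_0|\le c)\ge\mathrm P(|\xi-\xi_0|\le c)\quad\text{for all }c>0,$$
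*with strict inequality when $c>|\xi_0|$.*

*Proof.* By (a), $T$ is continuous, nondecreasing, and strictly increasing where it is positive. Also $0\le T(y)<y$ and $T(y)\to\infty$.

Put $t_\pm=\xi_0\pm c$. If $t_-\le0$, then $\xi\in[t_-,t_+]$ implies $T(\xi)\in[t_-,t_+]$. If in addition $t_+>0$, points just above $t_+$ are mapped into the interval, which gives strictness.

Suppose now that $t_->0$. Define $\xi_\pm=T^{-1}(t_\pm)$ and $d_\pm=\xi_\pm-t_\pm=\xi_\pm\lambda(\xi_\pm)$. Passing from $[t_-,t_+]$ to $[\xi_-,\xi_+]$ loses the interval $\mathcal I$ and gains the interval $\mathcal J$, where
$$\mathcal I=[t_-,\min(\xi_-,t_+)],\qquad\mathcal J=[\max(\xi_-,t_+),\xi_+].$$
By (a), $y^2-T(y)^2=y^2\lambda(2-\lambda)$ is nondecreasing, so $\xi_+^2-t_+^2\ge\xi_-^2-t_-^2$. Hence
$$y\mapsto y^*=(t_+^2+\xi_-^2-y^2)^{1/2}$$
maps $\mathcal I$ injectively into $\mathcal J$, and it preserves the measure $y\,dy$. It suffices to show that $(y^*)^{k-2}f(y^*)\ge y^{k-2}f(y)$ on $\mathcal I$.

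Let $\Delta=y^*-y\ge0$ and $\delta=y+y^*-2\xi_0\ge0$. The pairs $(y,y^*)$ and $(t_+,\xi_-)$ have the same sum of squares, and the first is more spread out. So $y+y^*\le t_++\xi_-$, that is, $\delta\le d_-$. Then
$$\frac1N\log\frac{f(y)}{f(y^*)}=\log\frac{K+(\Delta+\delta)^2/4}{K+(\Delta-\delta)^2/4}\le\min(\Delta\delta,\delta)\le d_-\min(\Delta,1).\tag{2}$$
The bound $\Delta\delta$ uses $K\ge1$. The bound $\delta$ holds because $z\mapsto\log(K+z^2)$ is 1-Lipschitz.

Since $y^*/y\ge1+\Delta/\xi_-$, it remains to check that
$$Nd_-\min(\Delta,1)\le(k-2)\log(1+\Delta/\xi_-).\tag{3}$$
This follows from (b) at $\xi_-$, because $\log(1+\Delta/\xi_-)\ge\min(\Delta,1)\log(1+1/\xi_-)$ by concavity. ∎

### 2.3 Universal domination

**Theorem 1 (Improvement under every loss).** *Let $k\ge3$ and $n\ge m+k+2$. Let $\lambda$ satisfy (a) and (b), as does*
$$\lambda^*(\xi)=\min\Big\{1,\ \frac{k-2}{N\xi}\log\Big(1+\frac1\xi\Big)\Big\}.$$
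*Then $\hat\beta^\lambda$ is unbiased and universally dominates OLS. At every parameter value, $\|\hat\gamma^\lambda-\gamma\|_\Sigma$ is stochastically smaller than $\|b-\gamma\|_\Sigma$, and*
$$\mathrm P(\|\hat\mu^\lambda-\mu\|>c)<\mathrm P(\|\hat\mu^{\rm OLS}-\mu\|>c)\quad\text{for all }c>0.$$

*Proof.* Condition on $(u,v)$ in Lemma 1, and apply Lemma 2 with $K=H(1+v^2)$ and $\xi_0=v\,u'\gamma$. The two first-step errors are then stochastically ordered, and their laws differ.

By (1), both second-step errors are spherical. Their conditional tail probabilities are strictly increasing in the first-step error. This gives the displayed inequality and universal domination.

Finally, $\mathrm E\|b-\gamma\|<\infty$ for $\nu\ge1$. So the error of $\hat\beta^\lambda$ is integrable as well as symmetric. ∎

**Corollary 1 (Both tails shrink).** *For $m=1$ and every $c>0$, overestimating $\beta$ by more than $c$ is strictly less likely under $\hat\beta^\lambda$ than under OLS. So is underestimating it by more than $c$.*

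For large $\xi$, the weight $\lambda^*$ behaves like the James–Stein weight $(k-2)/\{(\nu+2)\xi^2\}$, with $N$ in place of $\nu+2$. The two differ mainly when the controls explain little.

Two-step estimators need three controls, at least when $\nu\ge4$, by the classical admissibility argument. Suppose that $k\le2$ and that $\hat\gamma=b+g$ does no worse than $b$ in squared error at $\Sigma=I$, $\sigma=1$. Then $\mathrm E_\gamma\|g\|^2\le-2\mathrm E_\gamma[g'\eta]$, and the left side is bounded in $\gamma$. The score for $\gamma$ is $A\eta$. For smooth, compactly supported $h$, integration by parts and Cauchy–Schwarz therefore give
$$\int h^2\,\mathrm E_\gamma\|g\|^2\,d\gamma\le16\,\mathrm E\|A^{-1}\|^2\int\|\nabla h\|^2\,d\gamma .$$
The moment on the right is finite for $\nu\ge4$. In dimension at most two, the last integral can be made arbitrarily small with $h=1$ on any given ball. Thus $g=0$ almost everywhere.

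## 3. The Largest Gain Available to Two-Step Estimators

For $\nu\ge2$, the squared-error risk of $\hat\mu^{\rm OLS}$ is $m\sigma^2\{1+k/(\nu-1)\}$. It would be $m\sigma^2$ if $\gamma$ were known. Define the *gain* $G$ of an estimator as the share of this excess that it removes at $(\gamma,\Sigma,\sigma)=(0,I,1)$, and write $\mathrm E_0$ for expectations at that point. For two-step estimators,
$$G=1-\frac{\nu-1}{k}\,\mathrm E_0\|\hat\gamma\|^2 .$$
For example, if $n\to\infty$ with $m$ fixed and $k/n\to0.1$, then $\xi\to1/3$ in probability, and the gain of $\lambda^*$ tends to about $0.68$.

Let $G^*$ be the supremum of $G$ over all two-step estimators that universally dominate OLS. Any other reference point gives the same supremum, as one sees by recentering and rescaling the data.

**Theorem 2 (Sharp ceiling).** *Along every sequence with $k\ge3$ and $s/k\to\infty$,*
$$G^*=(1+o(1))\,\frac{(k-1)\,\mathrm E\chi_k}{k}\cdot\frac{\log(s/k)}{\sqrt s}.$$
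*If also $k\to\infty$, then $G^*\sim\sqrt{k/s}\,\log(s/k)$, and the weight $\lambda^*$ attains this value asymptotically.*

*Proof.* **Upper bound.** The idea is to choose parameters under which data typical of $\gamma=0$ contribute appreciably to the tail of the error.

Take any universally dominating two-step estimator, and set
$$j=\nu+1,\qquad Z=\tilde W'\tilde Y,\qquad V=Z-j\hat\gamma,\qquad D=\tfrac{k-1}2\log(s/k).$$
Let $\mathcal H$ be the event $\{j\|\hat\gamma\|\le\|Z\|\le j/2\}$. Fix $\rho\in(0,1)$. Constants $C$ are absolute, constants $C_\rho$ depend only on $\rho$, and both may change from line to line.

Consider a parameter with $\|\gamma\|=\rho$, $\Sigma=(I-\gamma\gamma')^{-1}$ and $\sigma=1$. The likelihood ratio of $(\tilde Y,\tilde W)$ relative to the reference point is $(1-\rho^2)^{s/2}e^{\gamma'Z}$. Also
$$1+\|\hat\gamma-\gamma\|_\Sigma^2=\|\hat\gamma\|^2+\frac{(1-\gamma'\hat\gamma)^2}{1-\rho^2}.$$
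Take as loss the indicator that the first coordinate of $\hat\mu-\mu$ exceeds $c=\{j/(1-\rho^2)\}^{1/2}$ in absolute value.

On $\mathcal H$, the number $y=\gamma'\hat\gamma$ satisfies $|y|\le\|Z\|/j\le1/2$, so $(1-y)^{-2}\le1+2y+8y^2$. By (1) and the bound $\bar\Phi(t)\ge\phi(t)/(1+t)$ for $t\ge0$, the risk of the estimator is at least
$$\mathrm E\Big[2\bar\Phi\Big(\frac{\sqrt j}{1-y}\Big);\mathcal H\Big]\ge\frac{e^{-j/2}(1-\rho^2)^{s/2}}{C\sqrt j}\ \mathrm E_0\big[e^{\gamma'V-4\|Z\|^2/j};\mathcal H\big].$$

For OLS, Section 2.1 shows that $(1+\|b-\gamma\|_\Sigma^2)^{-1}$ is Beta$(j/2,k/2)$. Dropping the factor $(1-t)^{k/2-1}\le1$ from its density and using Stirling's formula, the OLS risk is at most
$$\frac{\int_0^\infty t^{j/2-1}\,2\bar\Phi(c\sqrt t)\,dt}{\mathrm B(j/2,k/2)}=\frac{2\,\mathrm E\chi_1^j}{j\,c^j\,\mathrm B(j/2,k/2)}\le\frac{C^k}{j}\,e^{-j/2}(1-\rho^2)^{j/2}(s/k)^{k/2}.$$
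Since $s-j=k-1$ and eventually $j\ge s/2$, domination forces
$$\mathrm E_0\big[e^{\gamma'V-4\|Z\|^2/j};\mathcal H\big]\le C_\rho^k\,e^{D}.$$

Average this over the sphere $\|\gamma\|=\rho$. The cap on which $\gamma'V\ge\rho^2\|V\|$ has relative measure at least $C_\rho^{-k}$. Hence
$$\mathrm E_0[e^\Gamma;\mathcal H]\le1\quad\text{for}\quad\Gamma=\rho^2\|V\|-D-C_\rho k-4\|Z\|^2/j,$$
and in particular $\mathrm E_0[\Gamma_+^2;\mathcal H]\le2$.

At the reference point, $\|Z\|\sim\chi_s\chi_k$. Using Cauchy–Schwarz and $k=o(D)$,
$$\rho^2\,\mathrm E_0[\|Z\|\|V\|;\mathcal H]\le(D+C_\rho k)\,\mathrm E_0\|Z\|+\frac4j\,\mathrm E_0\|Z\|^3+\sqrt{2sk}\le(1+o(1))D\sqrt s\,\mathrm E\chi_k .$$

On $\mathcal H$ we have $j^2\|\hat\gamma\|^2\ge\|Z\|^2-2\|Z\|\|V\|$. Off $\mathcal H$, either $j\|\hat\gamma\|>\|Z\|$ or $\|Z\|>j/2$, and
$$\mathrm E_0[\|Z\|^2;\|Z\|>j/2]\le4\,\mathrm E_0\|Z\|^4/j^2=O(k^2).$$
Therefore
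$$j^2\,\mathrm E_0\|\hat\gamma\|^2\ge sk-O(k^2)-(2+o(1))\rho^{-2}D\sqrt s\,\mathrm E\chi_k .$$
Since $(\nu-1)s/j^2=1+O(k/s)$, this gives, uniformly over the estimators,
$$G\le O(k/s)+(2+o(1))\rho^{-2}\,\frac{D\,\mathrm E\chi_k}{k\sqrt s}.$$
The first term is of smaller order than the second. Letting $\rho\uparrow1$ proves the upper bound.

**A sharper weight.** Fix $\varepsilon\in(0,1)$, put $\kappa=k-1-\varepsilon$ and $\theta=\varepsilon/48$, and let
$$\lambda(\xi)=\min\Big\{1,\ \frac{\kappa}{N\xi}\log\Big(1+\frac\theta\xi\Big)\Big\}.\tag{4}$$
This weight satisfies (a) but not (b). I show that Lemma 2, and hence Theorem 1, still holds for it. Only the case $t_->0$ needs attention. In the notation of that proof, $Nd_\pm=\kappa\log(1+\theta/\xi_\pm)$, and $\kappa\le2(k-2)$.

If $\xi_-\ge2\theta^2$, then $(1+\theta/\xi_-)^2\le1+1/\xi_-$. So (b) holds at $\xi_-$, and (3) follows.

If $\xi_-<2\theta^2$ and $t_+\le1/4$, then $\Delta\le1/2$. Concavity gives $2\Delta\log(1+\theta/\xi_-)\le\log(1+2\Delta\theta/\xi_-)$, and (3) follows again.

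If $\xi_-<2\theta^2$ and $t_+>1/4$, then $\mathcal I$ and $\mathcal J$ have lengths $d_-\ge d_+$. Pair $y=t_-+zd_-$ with $y^*=t_++(1-z)d_+$ for $z\in[0,1]$. Again $0\le\delta\le d_-$, so (2) applies. Put $Q=1+\theta/\xi_-\le2\theta/\xi_-$. Since $\kappa\le2N$, we have $d_+\le2\theta/t_+\le t_+$, and hence $\log(1+\theta/\xi_+)\ge\theta/(3t_+)$. It follows that
$$\frac{\mathrm P(\xi\in\mathcal J)}{\mathrm P(\xi\in\mathcal I)}\ge\frac{d_+}{d_-}\Big(\frac{t_+}{\xi_-}\Big)^{k-1}Q^{-\kappa}\ge\frac16\Big(\frac{t_+}{2\theta}\Big)^{k-2}\frac{Q^\varepsilon}{\log Q}\ge\frac{\varepsilon}{48\theta}=1 .$$

**Lower bound.** At the reference point, Lemma 1 shows that $v\to1$ in probability, and that $\xi\sqrt{s/k}$ is bounded away from $0$ and $\infty$ in probability. For the weight (4), it follows that $\lambda(\xi)\to0$ in probability and
$$0\le\|b\|^2-\|\hat\gamma^\lambda\|^2=(2-\lambda)\,\xi\lambda\,\frac{\|b\|}{v}=(1+o_P(1))\,\frac\kappa s\log(s/k)\,\|b\| .$$
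The variables $\|b\|/\mathrm E_0\|b\|$ are bounded in $L^2$, and $\mathrm E_0\|b\|\sim\mathrm E\chi_k/\sqrt s$. Thus
$$G\ge(1-o(1))\,\frac{\kappa\,\mathrm E\chi_k}{k}\cdot\frac{\log(s/k)}{\sqrt s}.$$
Now let $\varepsilon\downarrow0$. The same computation with $\kappa=k-2$ and $\theta=1$ proves the claim about $\lambda^*$. ∎

By Lemma 1, the James–Stein weight $(k-2)/\{(\nu+2)\xi^2\}$ has gain exactly $(k-2)\nu/\{k(\nu+2)\}$. Its positive-part version gains at least as much. Since $G^*\to0$, we obtain:

**Corollary 2 (James–Stein shrinkage is not universally better).** *If $s/k$ is large enough, the two-step James–Stein estimator of Spiess (2017) and its positive-part version each have a larger tail probability than OLS, at some threshold and some parameter value.*

## 4. Shrinkage That Responds to Covariate Imbalance

A two-step estimator chooses its weight without looking at $W_x$, the imbalance of the controls across treatment. For $m=1$, damping the shrinkage when this imbalance is unusually large removes the ceiling.

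Write
$$M=A+W_x'W_x,\qquad a=M^{-1/2}W_x',\qquad \hat\sigma^2=\frac S{\nu+2},\qquad p=k-2,\qquad\tau=1.05 .$$
Here $\|a\|^2<1$ is the $R^2$ from regressing the treatment on the controls. Define
$$J(y)=\min\Big\{1,\frac{p\hat\sigma^2}{\|y\|^2}\Big\}\,y,\qquad\omega=\min\Big\{1,\frac{\tau\sqrt{p/\nu}}{\|a\|}\Big\}.$$
The estimator is $\hat\mu^\circ=\hat\mu^{\rm OLS}+g$, where $g$ solves
$$g=\omega\,a'J(M^{1/2}b-ag).\tag{5}$$
Since $J$ is 1-Lipschitz, the right side is a contraction in $g$, and there is a unique solution.

**Theorem 3 (No ceiling beyond the two-step class).** *Let $m=1$ and $k\ge3$. There is an absolute constant $C_0$ such that $\hat\beta^\circ$ is unbiased and universally dominates OLS whenever $\nu\ge C_0k$. As $s/k\to\infty$, its gain stays bounded away from zero. If also $k\to\infty$, its gain tends to one.*

*Proof.* Set $\sigma=1$. Throughout, $C_0$ is taken sufficiently large, and $C$ denotes absolute constants that do not depend on it.

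**Step 1: a formula for the tail.** Let $e_0=\hat\mu^{\rm OLS}-\mu$, $e_1=\hat\mu^\circ-\mu$ and $B=1-\|a\|^2$, and put
$$z=M^{-1/2}\{W_x'(Y_x-\mu)+\tilde W'\tilde Y\}.$$
The normal equations give $M^{1/2}b=z-ae_0$. Given $W$, the variables
$$z\sim\mathcal N(M^{1/2}\gamma,I),\qquad e_0\sim\mathcal N(0,1/B),\qquad S\sim\chi^2_\nu$$
are independent.

The vector $a'$ is the first row of a uniformly distributed $(s+1)\times k$ matrix with orthonormal columns that is independent of $M$. So $a$ is spherical, $B\sim\mathrm{Beta}((\nu+1)/2,k/2)$, and $z$ is independent of $(a,e_0,S)$. We fix $z$ until Step 4.

By (5), $e_0=e_1-\omega a'J(z-ae_1)$, and the right side is strictly increasing in $e_1$. Therefore
$$e_1>c\iff e_0>c-\omega a'J(z-ca).$$
Changing the signs of $a$ and $e_0$ changes the sign of $e_1$, so $e_1$ is symmetric. Both unbiasedness and domination will follow once we show that $\mathrm P(e_1>c\mid z)\le\mathrm P(e_0>c)$ for all $c>0$.

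Fix $c$. Put $t=c\sqrt B$ and $r=c\|a\|$, and let
$$\mathcal D(t)=\mathrm P(e_1>c\mid z,t)-\mathrm P(e_0>c\mid t).$$
Given $t$, the point $\vartheta=z-ca$ is uniform on the sphere with center $z$ and radius $r$. Let $\varphi$ be the angle between $\vartheta$ and the outward normal, and define
$$y=\sqrt B\,\omega\|a\|\,|\cos\varphi|\,\min\{\|\vartheta\|,\ p\hat\sigma^2/\|\vartheta\|\},\qquad I_\pm(y)=\int_0^ye^{\pm tu-u^2/2}\,du .$$
Given $\vartheta$ and $S$, the tail probability falls by $\phi(t)I_-(y)$ if $\cos\varphi>0$, and rises by $\phi(t)I_+(y)$ if $\cos\varphi<0$. These are the points where rays from the origin exit and enter the ball, respectively.

**Step 2: comparison along a ray.** If $\|z\|\le r$, there are no entry points. Otherwise, consider a ray that enters at distance $\ell_-$ and exits at distance $\ell_+$, with corresponding values $y_-$ and $y_+$. At both points $|\cos\varphi|=(\ell_+-\ell_-)/(2r)$, so the two surface elements are proportional to $\ell_\pm^{k-1}$. The ratio of the rise to the fall on this ray is
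$$\mathcal R=\Big(\frac{\ell_-}{\ell_+}\Big)^{k-1}\frac{\mathrm E\,I_+(y_-)}{\mathrm E\,I_-(y_+)},$$
where the expectations are over $S$. Three facts bound it.

- $I_+(y)\le e^{ty}I_-(y)$. Indeed, $e^{t(y-u)}-e^{tu}$ is antisymmetric about $u=y/2$ and positive to its left, while $e^{-u^2/2}$ decreases.
- $I_-(y_-)\le(\ell_+/\ell_-)I_-(y_+)$. This holds because $y_-\le(\ell_+/\ell_-)y_+$, and $I_-$ is increasing and concave with $I_-(0)=0$.
- As functions of $S$, $I_-(y_+)/S$ is nonincreasing and $y_-$ is nondecreasing.

Let $\mathrm E^*$ refer to the size-biased law $S\sim\chi^2_{\nu+2}$. Chebyshev's association inequality under this law gives
$$\mathcal R\le(\ell_-/\ell_+)^p\,\mathrm E^*e^{ty_-}.$$

Put $\zeta=(\ell_+-\ell_-)/\max(\ell_-,\sqrt p)$ and $\psi=B\omega\zeta\le\zeta$. We have
$$ty_-=\tfrac12B\omega(\ell_+-\ell_-)\min\{\ell_-,\ p\hat\sigma^2/\ell_-\}.$$
If $\ell_-\ge\sqrt p$, this is at most $p\psi\hat\sigma^2/2$. Otherwise it is at most $p\psi\hat\sigma/2\le p\psi(1+\hat\sigma^2)/4$.

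Suppose that $\psi\le2\tau^2$. For $\nu\ge C_0k$, the chi-square moment generating function gives $\log\mathrm E^*e^{ty_-}\le0.51\,p\psi$. On this range $\log(1+\psi)\ge0.52\,\psi$. Since $\ell_+/\ell_-\ge1+\zeta$, we conclude that
$$\mathcal R\le(1+\zeta)^{-p/52}\quad\text{whenever }\psi\le2\tau^2.\tag{6}$$

Now $\psi\le2B\omega r/\sqrt p\le2\tau t/\sqrt\nu$. So (6) applies to every ray, and $\mathcal D(t)\le0$, when $t\le\tau\sqrt\nu$. The same is true for all $t$ when $\|z\|\ge2c$, because then $\ell_-\ge r$ and $\zeta\le2$.

**Step 3: averaging over the imbalance.** As $t<c$, only the case $c>\tau\sqrt\nu$, $\|z\|<2c$ remains. The density of $t$ on $(0,c)$ is proportional to
$$\pi(t)=t^\nu(1-t^2/c^2)^{k/2-1}.$$
I show that the fall near $t=\sqrt\nu$ outweighs any rise from $t>\tau\sqrt\nu$.

For the rise, use $I_+(y)\le ye^{ty}$ and $ty\le\tau p\hat\sigma t/\sqrt\nu\le p(\hat\sigma^2+t^2/\nu)$. By Newton's theorem, the spherical mean of $\|\vartheta\|^{2-k}$ is at most $r^{2-k}$. By Jensen's inequality, that of $\|\vartheta\|^{-1}$ is at most $1/r$. The spherical mean of $y$ is therefore at most $tp\hat\sigma^2/c^2$, and
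$$\mathcal D(t)\le C^kc^{-2}\,t\,\phi(t)\,e^{pt^2/\nu}.$$
Substitute $t=u\sqrt\nu$ and note that $(u^2-1)/2-\log u\ge u^2/1000$ for $u\ge\tau$. For $\nu\ge2000p$, this yields
$$\int_{\tau\sqrt\nu}^c\mathcal D(t)\pi(t)\,dt\le C^kc^{-2}(\nu/e)^{\nu/2}e^{-\nu/2000}.\tag{7}$$

For the fall, take $t\in[\sqrt\nu-1,\sqrt\nu]$. Then $\|a\|\ge0.3$, so $r\ge0.3c$ and $\omega\|a\|=\tau\sqrt{p/\nu}$. Consider the half of the sphere on which $(\vartheta-z)'z\ge0$. There $r\le\|\vartheta\|\le3c$ and $\cos\varphi\ge r/(3c)\ge0.1$.

If the ray through such a point has an entry point, then $\zeta\ge0.02$, so $\mathcal R\le1.02^{-1/52}$ by (6). On the event $\hat\sigma^2\ge1/2$, which has probability at least one half, these points have $y\ge1/(120c^2)$ and thus $I_-(y)\ge1/(240c^2)$. All other rays contribute nonpositively. Hence $\mathcal D(t)\le-C^{-1}c^{-2}\phi(t)$.

On this interval, $\pi(t)\phi(t)\ge C^{-k}(\nu/e)^{\nu/2}$. Therefore
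$$\int_{\sqrt\nu-1}^{\sqrt\nu}\mathcal D(t)\pi(t)\,dt\le-C^{-k}c^{-2}(\nu/e)^{\nu/2}.$$
For $\nu\ge C_0k$ this outweighs (7), which proves domination.

**Step 4: the gain.** Write $J(M^{1/2}b-ag)=\Lambda\,(M^{1/2}b-ag)$, so that $\Lambda=\min\{1,p\hat\sigma^2/\|z-ae_1\|^2\}$. Then (5) reads
$$g=\Omega\,W_xb,\qquad\Omega=\frac{\omega\Lambda}{1+\omega\Lambda\|a\|^2}\in(0,1].$$
At the reference point, $e_1=U_x-(1-\Omega)W_xb$. Both $\Omega$ and $W_xb$ are functions of $(W,\tilde Y)$, hence independent of $U_x$. Thus
$$G=\frac{\mathrm E_0[\Omega(2-\Omega)(W_xb)^2]}{\mathrm E_0(W_xb)^2}.$$
Since $(W_xb)^2\sim\chi_1^2\chi_k^2/\chi^2_{\nu+1}$, the weights $(W_xb)^2/\mathrm E_0(W_xb)^2$ are bounded in $L^2$.

As $s/k\to\infty$, we have $\hat\sigma^2\to1$, $a\to0$ and $ae_1\to0$ in probability. The ratios $\nu\|a\|^2/p$ and $\|z\|^2/p$ are bounded in probability, and they tend to one if $k\to\infty$. So $1/\Omega$ is bounded in probability, and $\Omega\to1$ in probability if $k\to\infty$. Uniform integrability gives both claims about $G$. ∎

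## Conclusion

With random treatment and at least three Normal controls, the case against least squares does not depend on the loss function: one unbiased estimator has smaller error probabilities at every threshold. Two-step estimators that offer this guarantee must give up most of the James–Stein variance reduction as $k/n\to0$. An estimator that also responds to covariate imbalance need not.

Some questions remain. Theorem 3 covers a single treatment, and its proof gives a very large $C_0$, so Theorem 1 is the result to use at ordinary sample sizes. The need for three controls is established here only within the two-step class, and only for $\nu\ge4$.
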